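\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\age}{\mathcal{E}}
\newcommand{\trp}{^{\mathsf T}}
\newtheorem{lemm}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Asymptotics for Dynamic Recurrent Event Models with an Arbitrary Baseline Hazard for Every Unit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consistency and weak convergence are established for new estimators in dynamic recurrent event models whose frailty is an entire function. Every unit has its own baseline hazard on the effective age scale. These hazards have an unknown law, obey no smoothness or moment condition, and may depend on the covariates and on the observation window, which may be bounded and arbitrarily short. The partial likelihood stratified by unit is then inconsistent. We show that, under a rank condition, the effects of accumulating events and of time-varying covariates are nevertheless globally identified and have $\sqrt n$-consistent, asymptotically normal estimators. This holds for perfect repair and for Kijima's type I imperfect repair, including adaptively chosen repairs. The estimators are built from bounded statistics whose mean is exactly zero for every baseline hazard. Under perfect repair three inter-event times suffice, whereas two permit no uniformly consistent estimator. For a much wider class of repair rules, and under conditions on the hazards near age zero, the effects of accumulating events are estimated at the parametric rate up to logarithms.
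\end{abstract}

\section{Introduction and Background}

Hospital admissions, spells of unemployment and failures of equipment tend to recur in the same units. One explanation is that an event changes the unit and hastens the next event. Another is that the units differed from the outset. Separating the two is a basic task of recurrent event analysis \cite{HB80}, since they have different consequences for treatment and maintenance.

The dynamic model of Pe\~na and Hollander \cite{PH04} contains both mechanisms. Its intensity is the product of a baseline hazard evaluated at an effective age, a factor for the number of past events, a factor for covariates, and an unobserved frailty. Estimators were proposed in \cite{PSG07}. Pe\~na \cite{Pena} studied their large-sample behavior in the absence of frailties, and closed by asking for a large-sample theory in their presence.

There are two ways to admit heterogeneity. The first is to multiply a common baseline hazard by a random scalar. Likelihood theory of this kind is developed in \cite{Mur95,Par98,ZL07}, for frailties with a parametric law. Conclusions about the effect of past events then rest on the assumptions that this law is correct and that all units age according to the same curve.

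The second way is to give every unit its own baseline hazard and to compare the unit only with itself. If a fixed number of inter-event times, or {\em gaps}, is observed after perfect repairs, the stratified partial likelihood does this \cite{HP74,Cha85,RT99}. Recurrent event data, however, accrue under a {\em sum-quota} scheme: observation ends when the gaps have used up a window. A long first gap then censors the second, and the stratified estimator is inconsistent \cite{RT99,HL04}. Allison \cite{All96} found its bias to be especially serious for the effect of the number of past events.

The closest remedies are those of Horowitz and Lee \cite{HL04} and Lee \cite{Lee08}, who weight pairs of complete gaps by the inverse probability of observing them. Such weights require a window that is independent of the gaps, given the covariates, and that can outlast any two of them. A study of fixed length is thus excluded. Restricting attention to comparable pairs of gaps gives tests for trend \cite{WC00}, coefficients up to scale \cite{KT07}, and estimators in a different model, that of proportional reverse-time hazards \cite{CWH04}. The recent moment conditions of Bonhomme, Dano and Graham \cite{BDG} allow feedback in a multi-spell model, but concern a scalar frailty and a parametric baseline. We know of no consistent estimator of hazard ratios with unit-specific baseline hazards and a bounded window, even under perfect repair.

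This article constructs such estimators and shows that they converge at the rate $\sqrt n$. For perfect repair and Kijima's type I repair \cite{Kij89}, this answers the question in \cite{Pena} with the frailty left unrestricted. The main tools are two kinds of exact identities. Under perfect repair, a third gap supplies the information that the window removes from the first two. Under imperfect repair, the events that occur at record effective ages give unbiased estimates of the unit's own hazard, however later interventions react to the past.

The search for statistics with mean zero at every value of a fixed effect is the program of functional differencing \cite{Bon12}. Our use of short gaps follows the idea of comparability in \cite{WC00}, and division by a predictable multiplier is familiar from panel count models \cite{Woo97}. Infinitely many instruments are used, as in \cite{DL04}, to preserve global identification. The identities themselves appear to be new.

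Section \ref{sec-models} gives the models and Section \ref{sec-est} the estimators. After the preliminaries of Section \ref{sec-prelim}, we prove identification and consistency in Section \ref{sec-cons} and weak convergence in Section \ref{sec-dist}. Section \ref{sec-scope} treats general repair rules and shows that two gaps are not enough.

\section{Class of Dynamic Models}
\label{sec-models}

A unit is monitored over $[0,\tau]$, where $0<\tau<\infty$, with a filtration $(\F_s)$ satisfying the usual conditions. The process $N$ counts its events, which occur at times $0=S_0<S_1<\cdots$. We put $S_j=\infty$ if $N(\tau)<j$. The gaps are $T_j=S_j-S_{j-1}$. The effective age is
\[
\age(s)=V_{j-1}+s-S_{j-1},\qquad S_{j-1}<s\le S_j,
\]
where $V_0=0$, and the age $V_j\in[0,\age(S_j)]$ after the $j$th repair is $\F_{S_j}$-measurable.

The window $\tau$ is $\F_0$-measurable. So is the unit's baseline hazard, a random function $\lambda\ge0$ with $\Lambda(w)=\int_0^w\lambda(u)du<\infty$ for every $w$. With $Z$ a bounded predictable vector process, the model states that
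\begin{equation}
\label{model}
M(s)=N(s)-\int_0^{s\wedge\tau}\lambda[\age(u)]\,\kappa(u;\eta^0)\,du,
\qquad \kappa(u;\eta)=\exp\{\eta\trp Z(u)\},
\end{equation}
is a local martingale. The true value $\eta^0$ is interior to a compact rectangle $\Gamma$. We fix $\bar\kappa$ such that $1/\bar\kappa\le\exp(\eta\trp z)\le\bar\kappa$ for all $\eta\in\Gamma$ and all possible values $z$ of $Z$.

The compensator grows by at most $\bar\kappa\Lambda(\tau)$ during one gap. Each gap is therefore the last with conditional probability at least $\exp\{-\bar\kappa\Lambda(\tau)\}$, and $N(\tau)$ has a geometric tail given $\F_0$.

We observe $(\tau,N,\age,Z)$, but not $\lambda$, for $n$ independent and identically distributed units. Empirical averages are denoted by $\Pn$, and $a^{\otimes2}=aa\trp$. The joint law of $\lambda$, $\tau$ and the covariates is unknown. The usual frailty model is the case in which $\lambda$ is a random multiple of a fixed function. Covariates that are constant in time are absorbed in $\lambda$.

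Two of our three designs use the specification
\begin{equation}
\label{calendar}
Z(s)=\bigl(I\{N(s-)\ge1\},\ldots,I\{N(s-)\ge K\},X(s)\bigr),\qquad\eta=(\alpha,\beta).
\end{equation}
The $l$th event thus multiplies the intensity by $\exp(\alpha_l)$, for $l\le K$. The covariate $X$ is an $\F_0$-measurable left-continuous step function with finitely many jump times $t_1<t_2<\cdots$ in $(0,\tau)$ and jumps $\Delta_j=X(t_j+)-X(t_j)$. We put $t_0=0$, and $t_j=\tau$, $\Delta_j=0$ if there is no $j$th jump. Either part of (\ref{calendar}) may be absent. The designs are as follows.

\begin{itemize}
\item[(D1)] Repairs are perfect, that is, $V_j=0$. During the $j$th gap $Z$ equals an $\F_0$-measurable vector $Z_j$, which need be recorded only if that gap begins.
\item[(D2)] Repairs are perfect and $Z$ is given by (\ref{calendar}).
\item[(D3)] $Z$ is given by (\ref{calendar}), and for known $0<q_0\le q_1<1$,
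\[
q_0S_j\le V_j\le V_{j-1}+q_1T_j .
\]
\end{itemize}

Design (D3) contains Kijima's type I rule $V_j=V_{j-1}+qT_j$ with $0<q<1$. It also lets the degree $q\in[q_0,q_1]$ be chosen at each event by an unknown rule that depends on the past and on $\lambda$.

Fix an integer $J$, and let $\mathcal A=\{\lambda>0\mbox{ a.e.\ on }(0,\tau)\}$. The following rank condition asks that $Z$ vary within some units that can experience events.

\begin{itemize}
\item[(R)] Under (D1), the matrix
\[
\sum_{j=1}^J\E\bigl[(Z_{j+1}-Z_j)^{\otimes2}I\{\Lambda((\tau-S_{j-1})^+/3)>0\}\bigr]
\]
is positive definite. Under (D2) or (D3), $\Pr(\mathcal A)>0$ and
\[
\sum_{j=1}^J\E\bigl[\Delta_j^{\otimes2}I_{\mathcal A}\,I\{q_1t_j<q_0t_{j+1}\}\bigr]
\]
is positive definite, the last indicator being omitted under (D2).
\end{itemize}
That indicator has no effect when $q_0=q_1$.

\section{Semiparametric Estimators}
\label{sec-est}

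Our estimators are built from {\em comparisons} within a unit. A comparison consists of a stopping time $\sigma$, a bounded $\F_\sigma$-measurable vector $\xi$ called its {\em mark}, and a statistic $\phi(\eta)$. It is {\em opened} if $\sigma<\infty$. Otherwise $\xi$, $\phi$ and the indicators that make up $\phi$ are set to zero. The formulas below refer to $\{\sigma<\infty\}$.

\subsection{Three Successive Gaps}

Let $\sigma$ be zero or an event time, and let $G_1,G_2,G_3$ be the next three gaps. Let $c>0$ and $\xi=(z_1,z_2,z_3)$ be $\F_\sigma$-measurable, with $\sigma+3c\le\tau$. Suppose that $G_l$ starts at age zero and has covariate $z_l$ for its first $c$ units of time, provided that the preceding gaps of the triple were at most $c$. Write
\[
k_l=\exp(\eta\trp z_l),\qquad\kappa_l=\exp\{(\eta^0)\trp z_l\},\qquad\bar F_l=\exp(-\kappa_l\Lambda).
\]
For a permutation $ijl$ of $123$, put $O_{ijl}=I\{G_i<G_j<G_l\le c\}$ and $p_{ijl}=\E[O_{ijl}|\F_\sigma]$. With
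$\Xi=I\{G_1\le c,G_2\le c\}\,\mathrm{sign}(G_2-G_1)$, the two {\em triple statistics} are
\begin{align*}
\phi^{\rm a}(\eta)&=k_3\,\Xi\,I\{G_3>G_1\vee G_2\}+k_2O_{123}-k_1O_{213},\\
\phi^{\rm b}(\eta)&=k_3\,\Xi\,I\{G_3>G_1\wedge G_2\}+k_2O_{321}-k_1O_{312}.
\end{align*}
Both vanish unless $G_1,G_2\le c$, and both are determined by time $\sigma+3c$. They are therefore never censored.

\begin{prop}
\label{prop-triple}
With $d_l=\kappa_lk_3/\kappa_3-k_l$,
\begin{equation}
\label{triple}
\E[\phi^{\rm a}(\eta)|\F_\sigma]=d_1p_{213}-d_2p_{123},\qquad
\E[\phi^{\rm b}(\eta)|\F_\sigma]=d_1p_{312}-d_2p_{321}.
\end{equation}
In particular, both expectations vanish at $\eta^0$, whatever $\lambda$ is.
\end{prop}

\begin{proof}
By (\ref{model}), given $\F_\sigma$ the statistics have the law that they would have if the $G_l$ were independent with survivor functions $\bar F_l$ on $[0,c]$. Double integrals below are over $0<a<b\le c$ with respect to $\Lambda(da)\Lambda(db)$. Put $\delta_l=\bar F_l(a)-\bar F_l(b)$. Integrating out the middle gap gives
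\[
p_{ijl}=\kappa_i\kappa_l\iint\bar F_i(a)\,\delta_j\,\bar F_l(b).
\]
Let $\Theta=\bar F_1(a)\bar F_2(b)-\bar F_2(a)\bar F_1(b)$. The conditional means of $\Xi I\{G_3>G_1\vee G_2\}$ and $\Xi I\{G_3>G_1\wedge G_2\}$ are $\kappa_1\kappa_2\iint\Theta\bar F_3(b)$ and $\kappa_1\kappa_2\iint\Theta\bar F_3(a)$. Now
\[
\Theta=\bar F_2(a)\delta_1-\bar F_1(a)\delta_2=\delta_1\bar F_2(b)-\delta_2\bar F_1(b).
\]
Using the first expression in the first mean and the second in the second, we get
\begin{align*}
\kappa_3\E[\Xi I\{G_3>G_1\vee G_2\}|\F_\sigma]&=\kappa_1p_{213}-\kappa_2p_{123},\\
\kappa_3\E[\Xi I\{G_3>G_1\wedge G_2\}|\F_\sigma]&=\kappa_1p_{312}-\kappa_2p_{321}.
\end{align*}
Substitution in the definitions yields (\ref{triple}).
\end{proof}

\subsection{Gaps on Both Sides of a Covariate Change}

Under (D2), a change in $X$ falls inside a gap, at an age that depends on the earlier gaps. We cancel this dependence by asking a later gap to survive to the same age.

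Suppose $t_j<\tau$, and put $\delta=\min\{t_j-t_{j-1},(t_{j+1}-t_j)/5\}$. Let $\sigma$ be the first event time in $(t_j-\delta,t_j)$ with $N(\sigma)\ge K$, and let $c=t_j-\sigma$. Then $Z$ has a constant value $z_1$ on $(\sigma,t_j]$ and a constant value $z_2$ on $(t_j,t_j+5c]$. The mark is $\xi=(z_1,z_2)$.

Let $G_1$ be the gap that starts at $\sigma$, let $G_*$ be the full length of the gap in progress just after $t_j$, and let $G_2,G_3,G_4$ be the gaps that follow $G_*$. Put $w=\age(t_j+)\le c$. With $\Xi$ and $O_{ijl}$ formed from $G_1,G_2,G_3$ as before, the {\em crossing statistic} is
\begin{multline*}
\phi^{\rm c}(\eta)=I\{c<G_*\le2c\}\Bigl[k_2\,\Xi\,I\{G_3>w\}\\
+\{2k_2O_{321}-(k_1+k_2)O_{312}\}I\{G_4>w\}\Bigr].
\end{multline*}
It is determined by time $t_j+5c\le t_{j+1}$.

\begin{prop}
\label{prop-cross}
Let $p^*$ be the value of $p_{312}$ for independent gaps with survivor functions $\bar F_1,\bar F_2,\bar F_2$. Then
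\begin{equation}
\label{cross}
\E[\phi^{\rm c}(\eta)|\F_\sigma]
=k_1\bigl[\exp\{(\eta-\eta^0)\trp(z_2-z_1)\}-1\bigr]\,\{\bar F_2(c)-\bar F_2(2c)\}\,p^*.
\end{equation}
\end{prop}

\begin{proof}
The statistic vanishes unless $G_1\le c$, in which case $G_1$ is known at time $t_j$. Given $\F_{t_j}$, the event $\{c<G_*\le2c\}$ has probability $\{\bar F_2(c)-\bar F_2(2c)\}/\bar F_2(w)$. In each term of the bracket, the last indicator involves a gap that appears nowhere else in that term, and it contributes the factor $\bar F_2(w)$. Thus $w$ cancels, and the conditional mean given $\F_\sigma$ is $\bar F_2(c)-\bar F_2(2c)$ times the mean of
\[
k_2\Xi+2k_2O_{321}-(k_1+k_2)O_{312}
\]
for independent gaps with survivor functions $\bar F_1,\bar F_2,\bar F_2$. Since $\Xi I\{G_3<G_1\wedge G_2\}=O_{312}-O_{321}$, this expression is $\phi^{\rm b}$ with $z_3=z_2$. Apply (\ref{triple}), in which now $d_2=0$.
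\end{proof}

\subsection{Record Ages}

Under imperfect repair the gaps cover different age intervals, and these depend on the past. We splice pieces of them into a single passage through a given interval.

Let $\nu$ be a stopping time, and let $w_0,w_1$ be $\F_\nu$-measurable with $\age(\nu+)\le w_0<w_1$. Define the predictable process
\[
R(s)=I\Bigl\{\nu<s\le\tau,\ \ \age(s)=\sup_{\nu<u\le s}\age(u),\ \ w_0<\age(s)\le w_1\Bigr\}.
\]
An event time $s$ with $R(s)=1$ is called a {\em record}.

\begin{lemm}
\label{lem-record}
Let $f$ be an $\F_\nu$-measurable random function. Suppose that, on an event in $\F_\nu$, the effective age reaches $w_1$ during $(\nu,\tau]$, and $0\le f[\age(s)]\le\kappa(s;\eta^0)$ whenever $R(s)=1$. Then, on that event,
\begin{gather}
\label{occupation}
\int_0^\tau R(s)f[\age(s)]\lambda[\age(s)]\,ds=\int_{w_0}^{w_1}f\,d\Lambda,\\
\label{laplace}
\E\Bigl[\prod_{{\rm records}\ s}\Bigl\{1-\frac{f[\age(s)]}{\kappa(s;\eta^0)}\Bigr\}\Bigm|\F_\nu\Bigr]
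=\exp\Bigl\{-\int_{w_0}^{w_1}f\,d\Lambda\Bigr\}.
\end{gather}
\end{lemm}

\begin{proof}
The age has no upward jumps, so its running maximum after $\nu$ is continuous. Apart from finitely many points, this maximum has slope one where it equals $\age$ and slope zero elsewhere. It covers $(w_0,w_1]$, and a change of variable gives (\ref{occupation}).

The stochastic exponential of $-\int R\,f(\age)\,\kappa(\cdot;\eta^0)^{-1}dM$ equals one at $\nu$. By (\ref{occupation}), its value at $\tau$ is the product in (\ref{laplace}) times $\exp\{\int_{w_0}^{w_1}fd\Lambda\}$. It lies between zero and the $\F_0$-measurable bound $\exp\{\bar\kappa\Lambda(\tau)\}$, so optional stopping gives (\ref{laplace}).
\end{proof}

Now let $\sigma$ be a stopping time, let $\ell>0$ and $z$ be $\F_\sigma$-measurable, and let $\nu$ be the first event time after $\sigma$. Put $w_0=\age(\sigma+)$ and $w_1=w_0+\ell$. Suppose that
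\begin{itemize}
\item[(a)] $\sigma+\ell\le\tau$, and $Z(s)=z$ for $\sigma<s\le\nu\wedge(\sigma+\ell)$;
\item[(b)] if $\nu\le\sigma+\ell$, then $\age(\nu+)\le w_0$;
\item[(c)] if $\nu\le\sigma+\ell$, then the age reaches $w_1$ during $(\nu,\tau]$.
\end{itemize}
Let $\omega(s)=\exp\{\eta\trp(z-Z(s))\}$ and $\gamma=1/(2\bar\kappa^2)$, so that $\gamma\omega\le1/2$. Let $A_-$ and $A_+$ be the sums of $\omega(s)/\{1-\gamma\omega(s)\}$ over the records with $\age(s)\le\age(\nu)$ and with $\age(s)>\age(\nu)$, respectively. The {\em record statistic} is
\[
\phi^{\rm r}(\eta)=I\{\nu\le\sigma+\ell\}\,(A_--A_++A_-A_+)\prod_{{\rm records}\ s}\{1-\gamma\omega(s)\}.
\]
The product makes the statistic bounded, so that no moments of $\Lambda$ will be needed.

\begin{prop}
\label{prop-record}
Assume (a)--(c). Suppose that, on an event in $\F_\sigma$, the quantity $\exp\{(\eta-\eta^0)\trp(z-Z(s))\}$ equals an $\F_\sigma$-measurable number $r$ whenever $\nu\le\sigma+\ell$ and $R(s)=1$. Put $\kappa_1=\exp\{(\eta^0)\trp z\}$ and $x=\kappa_1\{\Lambda(w_1)-\Lambda(w_0)\}$. Then, on that event,
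\begin{equation}
\label{record}
\E[\phi^{\rm r}(\eta)|\F_\sigma]=r(r-1)\,e^{-\gamma rx}\int_0^xu(x-u)e^{-u}du .
\end{equation}
In particular, $\E[\phi^{\rm r}(\eta^0)|\F_\sigma]=0$ under (a)--(c) alone.
\end{prop}

\begin{proof}
On $\{\nu\le\sigma+\ell\}$ put $u=\kappa_1\{\Lambda[\age(\nu)]-\Lambda(w_0)\}$. When $R(s)=1$ we have $\omega(s)=r\kappa_1/\kappa(s;\eta^0)$. Apply (\ref{laplace}) with $f=\gamma_-r\kappa_1$ on $(w_0,\age(\nu)]$ and $f=\gamma_+r\kappa_1$ on $(\age(\nu),w_1]$, where $\gamma_\pm$ are close to $\gamma$. The right side is $\exp\{-\gamma_-ru-\gamma_+r(x-u)\}$.

We may differentiate in $\gamma_-$, in $\gamma_+$, and in both. Indeed, the product decreases geometrically in the number of records, and differentiation introduces only polynomial factors. At $\gamma_\pm=\gamma$ this gives
\[
\E[\phi^{\rm r}(\eta)|\F_\nu]=e^{-\gamma rx}\{r(2u-x)+r^2u(x-u)\}.
\]
By (a), given $\F_\sigma$ the variable $u$ has subdensity $e^{-u}$ on $(0,x)$. The function $u(x-u)$ vanishes at both endpoints, so integration by parts gives
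\[
\int_0^x(2u-x)e^{-u}du=-\int_0^xu(x-u)e^{-u}du.
\]
This proves (\ref{record}). At $\eta^0$ the hypothesis holds with $r=1$.
\end{proof}

\subsection{Estimator of $\eta$}
\label{sec-eta}

Under (D1), use both triple statistics with $\sigma=S_{j-1}$ and $c=(\tau-\sigma)/3$, for $j\le J$, opened when $S_{j-1}<\tau$.

Under (D2), use both triple statistics with $\sigma=S_{j-1}$ and $c=(t_1-\sigma)/3$, for $j\le K$, opened when $S_{j-1}<t_1$. Add the crossing statistics for $j\le J$.

Under (D3), use record comparisons numbered $j=0,\ldots,J$. For $j=0$ put $(t^-,t,t^+)=(0,q_0t_1/2,t_1)$ and $\Delta_0=0$. For $j\ge1$ put $(t^-,t,t^+)=(t_{j-1},t_j,t_{j+1})$. Call $j$ {\em available} if $t<\tau$ and $q_1t<q_0t^+$, which is always so for $j=0$. For such $j$ let
\[
\ell=\min\{(q_0t^+-q_1t)/4,\ (1-q_1)(t-t^-)/5\}.
\]
The comparison is opened at $\sigma=t-\ell$ if
\begin{equation}
\label{open}
\sigma-S_{N(\sigma)}\ge\frac{2\ell}{1-q_1}\qquad\mbox{and}\qquad\age(\sigma+)+\ell\le q_0t^+ .
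\end{equation}
Its mark is $\xi=(N(\sigma)\wedge K,\Delta_j)$. Conditions (a)--(c) are checked in Lemma \ref{lem-valid}.

In every design we now have finitely many pairs $(\phi_m,\xi_m)$, and $\xi_m$ is observed whenever $\phi_m\neq0$. With $i$ and $i'$ indexing units, the estimator $\hat\eta_n$ is a measurable minimizer over $\Gamma$ of
\begin{equation}
\label{criterion}
Q_n(\eta)=\frac1{n^2}\sum_m\sum_{i=1}^n\sum_{i'=1}^n\phi_{mi}(\eta)\,\phi_{mi'}(\eta)\exp(\xi_{mi}\trp\xi_{mi'}).
\end{equation}
It involves no smoothing, and no estimate of a hazard or of a censoring distribution.

\section{Preliminaries for Asymptotics}
\label{sec-prelim}

\begin{lemm}
\label{lem-valid}
Under (D3), the comparisons of Section \ref{sec-eta} satisfy (a)--(c). Moreover, if $\nu\le\sigma+\ell$ and $R(s)=1$, then $X(s)-X(t)=\Delta_j$.
\end{lemm}

\begin{proof}
Condition (a) holds because $X$ is constant on $(t^-,t]$. Let $y=\sigma-S_{N(\sigma)}$. If $\nu\le t$, the upper bound in (D3) and the first part of (\ref{open}) give
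\begin{equation}
\label{setback}
\age(\nu+)\le w_0-y+q_1(y+\ell)\le w_0-\ell .
\end{equation}
This proves (b). It also shows that $R(s)=1$ forces $s>\nu+\ell>t$. The lower bound in (D3) gives $\age(s)\ge q_0s$ for all $s$. Since $w_1\le q_0t^+$, the age reaches $w_1$ by time $t^+$, and $R$ vanishes after $t^+$. This proves (c) and the last assertion.
\end{proof}

\begin{lemm}
\label{lem-open}
On $\mathcal A$, each of the following has positive probability given $\F_0$. Under (D2): the opening of any given triple, and the opening of crossing $j$ when $t_j<\tau$. Under (D3): the opening of an available comparison $j$ with $N(\sigma)=l$, for any $l\ge1$, and also for $l=0$ when $j=0$.
\end{lemm}

\begin{proof}
On $\mathcal A$, given the past at the start of a gap, the next event time has a density that is positive a.e.\ on the rest of the window. There is also positive probability of no further event. Hence any prescribed numbers of events in finitely many disjoint, nondegenerate, $\F_0$-measurable subintervals have positive conditional probability. This settles (D2).

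Under (D3), with $\sigma=t-\ell$, prescribe $l\ge1$ events between $\sigma-3\ell/(1-q_1)$ and $\sigma-2\ell/(1-q_1)$, and no others before $\sigma$. The left endpoint is at least $t/5$. The first part of (\ref{open}) then holds. Since $V_l\le q_1S_l$,
\[
\age(\sigma+)+\ell\le q_1\sigma+(1-q_1)(\sigma-S_l)+\ell\le q_1t+4\ell\le q_0t^+ .
\]
If $j=0$ and there is no event before $\sigma$, then $\sigma\ge2\ell/(1-q_1)$ and $\age(\sigma+)+\ell=t\le q_0t^+$.
\end{proof}

Let $h(\xi)$ be the sequence of tensor powers of $\xi$, the $l$th being divided by $\sqrt{l!}$. It lies in a separable Hilbert space, and $\langle h(\xi),h(\xi')\rangle=\exp(\xi\trp\xi')$. Define
\[
U(\eta)=\bigl(\phi_m(\eta)h(\xi_m)\bigr)_m,\qquad\Psi_n=\Pn U,\qquad\Psi=\E U.
\]
Then $Q_n=\|\Psi_n\|^2$. A dot denotes differentiation in $\eta$. We write $D=\dot\Psi(\eta^0)$, and $D^*$ for its adjoint.

\begin{lemm}
\label{lem-hilbert}
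\begin{itemize}
\item[(i)] $U$ and its first two derivatives are bounded on $\Gamma$ by a constant, and $\E[U(\eta^0)|\F_0]=0$.
\item[(ii)] Almost surely, $\Psi_n\to\Psi$ and $\dot\Psi_n\to\dot\Psi$ uniformly on $\Gamma$.
\item[(iii)] If $\zeta$ is a bounded random variable and $\E[\zeta h(\xi_m)]=0$, then $\E[\zeta|\xi_m]=0$.
\end{itemize}
\end{lemm}

\begin{proof}
The marks are bounded, and so are the triple and crossing statistics and their derivatives. With $l$ records, $\phi^{\rm r}$ and its first two derivatives are at most $C(1+l)^4(1-\gamma\bar\kappa^{-2})^l$, which is bounded in $l$. Propositions \ref{prop-triple}--\ref{prop-record} complete (i). Part (ii) follows from the strong law in a Hilbert space, the Lipschitz bounds supplied by (i), and compactness of $\Gamma$. In (iii), $\zeta$ is orthogonal to all polynomials in $\xi_m$, and these are dense in the $L^2$ space of a bounded random vector.
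\end{proof}

\section{Consistency Properties}
\label{sec-cons}

We first show that the estimating equations have no false root and are nonsingular at the true one.

\begin{theo}
\label{theo-ident}
Assume one of (D1)--(D3), and (R). Then $\eta^0$ is the only zero of $\Psi$ in $\Gamma$, and $D$ is injective.
\end{theo}

\begin{proof}
We prove both assertions together. In the first case let $\Psi(\eta)=0$ and $v=\eta-\eta^0$. In the second let $Dv=0$. We must show $v=0$. By Lemma \ref{lem-hilbert}(iii), for each comparison $\E[\phi(\eta)|\xi]=0$ in the first case, and $\E[\dot\phi(\eta^0)v|\xi]=0$ in the second.

\medskip\noindent{\em Triples.} Put $\bar p_{ijl}=\E[O_{ijl}|\xi]$. By (\ref{triple}),
\begin{equation}
\label{system}
d_1\bar p_{213}=d_2\bar p_{123},\qquad d_1\bar p_{312}=d_2\bar p_{321},
\end{equation}
where $d_l=\kappa_l\{\exp(v\trp z_3)-\exp(v\trp z_l)\}$ in the first case and $d_l=\kappa_lv\trp(z_3-z_l)$ in the second. Consider marks for which $\Pr\{\sigma<\infty,\Lambda(c)>0|\xi\}>0$. For these, every $\bar p_{ijl}$ is positive.

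Given $\F_\sigma$, the density of $(G_1,G_2)$ at $(a,b)$ is $\exp[(\kappa_1-\kappa_2)\{\Lambda(b)-\Lambda(a)\}]$ times its density at $(b,a)$. If $\kappa_1>\kappa_2$, it follows that $p_{123}>p_{213}$ and $p_{312}>p_{321}$ whenever $\Lambda(c)>0$. These inequalities survive averaging given $\xi$, so
\[
\bar p_{123}\,\bar p_{312}>\bar p_{213}\,\bar p_{321}.
\]
The system (\ref{system}) is then nonsingular, and $d_1=d_2=0$. The case $\kappa_1<\kappa_2$ is symmetric. If $\kappa_1=\kappa_2$, then $\bar p_{123}=\bar p_{213}$ and $d_1=d_2$. In all cases $d_1/\kappa_1=d_2/\kappa_2$, and hence
\begin{equation}
\label{contrast}
v\trp(z_2-z_1)=0\quad\mbox{a.s.\ on }\{\sigma<\infty,\ \Lambda(c)>0\}.
\end{equation}
Under (D1), condition (R) now gives $v=0$.

\medskip\noindent{\em Design (D2).} Write $v=(v_\alpha,v_\beta)$. For the $j$th triple, $z_2-z_1$ is the $j$th coordinate vector. Thus (\ref{contrast}) and Lemma \ref{lem-open} give $v_\alpha=0$. For crossing $j$ we have $z_2-z_1=(0,\Delta_j)$. In (\ref{cross}) the first two factors are functions of the mark, and the last two are nonnegative, and positive on $\mathcal A$. Hence $v_\beta\trp\Delta_j=0$ a.s.\ on $\mathcal A\cap\{\sigma<\infty\}$. Since $\Delta_j$ is $\F_0$-measurable, Lemma \ref{lem-open} extends this to $\mathcal A$. Condition (R) gives $v_\beta=0$.

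\medskip\noindent{\em Design (D3).} Suppose $v\ne0$. We find a comparison and a set of marks on which $v\trp(z-Z(s))$ equals a nonzero function $g(\xi)$ whenever $\nu\le\sigma+\ell$ and $R(s)=1$.

If $v_\beta\ne0$, condition (R) supplies a $j$ for which, with positive probability, $\mathcal A$ occurs, $j$ is available and $v_\beta\trp\Delta_j\ne0$. Take the marks with $N(\sigma)\ge K$ and $v_\beta\trp\Delta_j\neq0$. By Lemma \ref{lem-valid}, $g(\xi)=-v_\beta\trp\Delta_j$.

If $v_\beta=0$, let $l$ be the largest index with $v_{\alpha,l}\ne0$. Take $j=0$ and the mark with $N(\sigma)=l-1$. After $\nu$ at least $l$ events have occurred, so $g(\xi)=-v_{\alpha,l}$.

In either case, Lemma \ref{lem-open} shows that with positive probability the comparison is opened with such a mark and with $x>0$. On these marks, (\ref{record}) applies at $\eta^0+\epsilon v$ with $r=\exp\{\epsilon g(\xi)\}$. Its value for $\epsilon>0$ and its derivative at $\epsilon=0$ both have the sign of $g(\xi)$ when $x>0$, and both vanish when $x=0$. Their conditional means given $\xi$ therefore cannot vanish almost surely, a contradiction.
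\end{proof}

\begin{theo}
\label{theo-cons}
Under the conditions of Theorem \ref{theo-ident}, $\hat\eta_n\to\eta^0$ almost surely.
\end{theo}

\begin{proof}
Since $\|\Psi_n(\hat\eta_n)\|\le\|\Psi_n(\eta^0)\|$ and $\Psi(\eta^0)=0$, we have $\|\Psi(\hat\eta_n)\|\le2\sup_\Gamma\|\Psi_n-\Psi\|\to0$. The function $\Psi$ is continuous on the compact set $\Gamma$ and has no other zero.
\end{proof}

\section{Distributional Properties}
\label{sec-dist}

Define the bounded random vector $\iota=-(D^*D)^{-1}D^*U(\eta^0)$, and let $\Sigma=\E\iota^{\otimes2}$.

\begin{theo}
\label{theo-normal}
Assume one of (D1)--(D3), and (R). With no further condition on the law of $\lambda$,
\[
\sqrt n(\hat\eta_n-\eta^0)=\sqrt n\,\Pn\iota+o_p(1)\stackrel{d}{\longrightarrow}N(0,\Sigma).
\]
The matrix $\Sigma$ is positive definite. With $\hat D=\dot\Psi_n(\hat\eta_n)$, it is consistently estimated by $\Pn\{(\hat D^*\hat D)^{-1}\hat D^*U(\hat\eta_n)\}^{\otimes2}$.
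\end{theo}

\begin{proof}
By Theorem \ref{theo-cons}, $\hat\eta_n$ is eventually interior to $\Gamma$, and then $\hat D^*\Psi_n(\hat\eta_n)=0$. Write $\Psi_n(\hat\eta_n)=\Psi_n(\eta^0)+\bar D(\hat\eta_n-\eta^0)$, where $\bar D$ is the average of $\dot\Psi_n$ along the segment from $\eta^0$ to $\hat\eta_n$. By Lemma \ref{lem-hilbert}, $\hat D$ and $\bar D$ converge to $D$, and $D^*D$ is invertible by Theorem \ref{theo-ident}. Thus, eventually,
\[
\sqrt n(\hat\eta_n-\eta^0)=-(\hat D^*\bar D)^{-1}\hat D^*\sqrt n\,\Psi_n(\eta^0).
\]
Since $n\E\|\Psi_n(\eta^0)\|^2=\E\|U(\eta^0)\|^2<\infty$, the representation follows, and the central limit theorem applies. The variance estimator is consistent because $U$ is bounded and Lipschitz.

To prove that $\Sigma$ is nonsingular, consider the likelihood ratio
\[
L(\eta)=\exp\Bigl[\int_0^\tau(\eta-\eta^0)\trp Z\,dN-\int_0^\tau\lambda[\age(s)]\{\kappa(s;\eta)-\kappa(s;\eta^0)\}ds\Bigr].
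\]
On $\{\Lambda(\tau)\le C\}$ its logarithm, also when stopped early, is bounded in absolute value by $C'\|\eta-\eta^0\|\{1+N(\tau)\}$. The gradient of the logarithm is bounded by $C'\{1+N(\tau)\}$. Since $N(\tau)$ has a geometric tail, on this event $L(\eta)$ is a conditional density given $\F_0$ for $\eta$ near $\eta^0$, and differentiation under the expectation is permitted.

By Girsanov's theorem for counting processes \cite{ABGK}, $L(\eta)$ replaces $\eta^0$ by $\eta$ in (\ref{model}). It preserves the design conditions, since they hold almost surely. Hence $\E[U(\eta)L(\eta)|\F_0]=0$ on $\{\Lambda(\tau)\le C\}$. Differentiating, and noting that $C$ is arbitrary, we obtain
\[
\E[\dot U(\eta^0)|\F_0]=-\E\Bigl[U(\eta^0)\int_0^\tau Z\trp dM\Bigm|\F_0\Bigr].
\]
If $v\trp\iota=0$ a.s., then $v\trp(D^*D)^{-1}D^*$ annihilates the right side. Applying it to the left side and taking expectations gives $v=0$.
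\end{proof}

\begin{coro}
Let $Z$ be given by (\ref{calendar}), with $X$ present and $\sum_{j\le J}\E[\Delta_j^{\otimes2}I_{\mathcal A}]$ positive definite. Let $V_j=V_{j-1}+qT_j$ for a constant $q\in[0,1]$. If $q<1$, then $(\alpha,\beta)$ has a $\sqrt n$-consistent, asymptotically normal estimator. If $q=1$, it is not identified.
\end{coro}

\begin{proof}
The case $q=0$ is (D2), and $0<q<1$ is (D3) with $q_0=q_1=q$. If $q=1$, then $\age(s)=s$. Replacing $\beta^0$ by $\beta$ and $\lambda(s)$ by $\lambda(s)\exp\{(\beta^0-\beta)\trp X(s)\}$ then leaves the intensity unchanged.
\end{proof}

Although no single $\lambda$ can be recovered, population curves can be estimated. We consider two settings, each with a fixed $t^*>0$ and $t\in[0,t^*]$.
\begin{itemize}
\item[(B1)] Design (D3) holds, $q_0\tau\ge t^*$ and $\E\Lambda(t^*)^2<\infty$. The target is $\mu(t)=\E\Lambda(t)$, which is the cumulative baseline hazard when the frailty is a scalar of mean one. Form records with $\nu=0$, $w_0=0$ and $w_1=t^*$. Let $H(t;\eta)$ be the sum of $1/\kappa(s;\eta)$ over the records with $\age(s)\le t$.
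\item[(B2)] Design (D1) holds and $\tau\ge2t^*$. The target is $\mu(t)=1-\E\exp\{-\kappa_2\Lambda(t)\}$, where $\kappa_j=\exp\{(\eta^0)\trp Z_j\}$. This is the distribution function of the second gap in the whole population, including the units whose first event is never seen. Let
\[
H(t;\eta)=I\{T_1<T_2\le t\}+\exp\{\eta\trp(Z_2-Z_1)\}\,I\{T_1\le t,\ T_1<T_2\}.
\]
\end{itemize}

\begin{coro}
Assume (R) and either (B1) or (B2). Put $\hat\mu_n(t)=\Pn H(t;\hat\eta_n)$ and $b(t)=\E\nabla_\eta H(t;\eta^0)$. Then $\sqrt n(\hat\mu_n-\mu)$ converges weakly in $\ell^\infty[0,t^*]$ to a zero-mean Gaussian process with the covariance function of $H(t;\eta^0)+b(t)\trp\iota$.
\end{coro}

\begin{proof}
Write $H(t)=H(t;\eta^0)$. Under (B1), identity (\ref{occupation}) gives
\[
H(t)-\Lambda(t)=\int_0^\tau R(s)I\{\age(s)\le t\}\kappa(s;\eta^0)^{-1}dM(s).
\]
Given $\F_0$, this has mean zero and variance at most $\bar\kappa\Lambda(t)$. Under (B2), the second term of $H(t)$ has conditional mean $\int_0^t\kappa_2\exp\{-(\kappa_1+\kappa_2)\Lambda\}d\Lambda$. For two independent uncensored gaps, this is the probability that the second is at most $t$ and shorter than the first. In both settings, therefore, $\E H=\mu$ and $\E H(t^*)^2<\infty$.

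The process $H$ is nonnegative and nondecreasing, so for $t'<t$,
\[
\E\{H(t-)-H(t')\}^2\le\E[H(t^*)H(t-)]-\E[H(t^*)H(t')].
\]
It follows that $O(\epsilon^{-2})$ brackets of $L^2$-size $\epsilon$ cover $\{H(t):t\le t^*\}$. A class with finite bracketing entropy integral is Donsker \cite[Theorem 19.5]{Vaa98}. Each coordinate of $\nabla_\eta H(\cdot;\eta^0)$ is a difference of two such monotone processes, so $\Pn\nabla_\eta H(\cdot;\eta^0)\to b$ uniformly. The second derivatives are bounded by a multiple of $H(t^*)$. Taylor's formula and Theorem \ref{theo-normal} now give, uniformly in $t$,
\[
\sqrt n\{\hat\mu_n(t)-\mu(t)\}=\sqrt n\,\Pn\{H(t)-\mu(t)+b(t)\trp\iota\}+o_p(1).\qedhere
\]
\end{proof}

Under (D3) and (R) with $q_0\tau\ge t^*$, the entire law of the random function $\Lambda$ on $[0,t^*]$ is identified. Indeed, (\ref{laplace}) with step functions $0\le f\le1/\bar\kappa$ determines the joint Laplace transform of any finite set of its increments on an open set, and hence everywhere.

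\section{Scope of the Results}
\label{sec-scope}

\subsection{General Repair Rules}

The lower bound in (D3) guarantees that the unit reaches a prescribed age within the window. Without it, the unit still reaches a very small age with overwhelming probability. The next theorem uses this to cover, among others, Kijima's type II rule $V_j=q(V_{j-1}+T_j)$ and arbitrary adaptive mixtures of perfect and imperfect repairs.

\begin{theo}
\label{theo-general}
Let $Z$ be given by (\ref{calendar}) without $X$. Suppose that $\tau\ge\tau_0$ and $V_j\le V_{j-1}+q_1T_j$, for known $\tau_0>0$ and $q_1\in[0,1)$. Suppose that, for a known $a\in(0,1]$ and some $b>0$,
\begin{itemize}
\item[(i)] $\Pr\{\Lambda(\epsilon)>1\}\le\exp(-\epsilon^{-a})$ for all small $\epsilon$;
\item[(ii)] with positive probability, $\lambda(w)\ge w^b$ for almost all sufficiently small $w$.
\end{itemize}
Then there are estimators $\hat\alpha_n$ and a constant $C$ with $\hat\alpha_n-\alpha^0=O_p\{n^{-1/2}(\log n)^C\}$.
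\end{theo}

Conditions (i) and (ii) hold, for example, for a Weibull hazard multiplied by a gamma frailty.

\begin{proof}
Let $\epsilon=(\log n)^{-2/a}$ and $\ell=(1-q_1)\epsilon/4$, with $n$ large. For $m=1,\ldots,K$, open a record comparison at $\sigma=\epsilon$ if $N(\epsilon/2)=N(\epsilon)=m-1$. Condition (a) holds, and so does (b), by (\ref{setback}). Also $\epsilon/2\le w_0<w_1\le2\epsilon$. Let $\tilde\phi_m$ be the record statistic if the age reaches $w_1$ during $(\nu,\tau_0]$, and zero otherwise. Let $\hat\alpha_n$ minimize the Euclidean norm of $\Pn\tilde\phi(\alpha)$, where $\tilde\phi=(\tilde\phi_1,\ldots,\tilde\phi_K)$.

On an extension of the probability space, construct an auxiliary unit that agrees with the real one until $\tau_0$, and then follows (\ref{model}) with minimal repairs until $\tau_0+2\epsilon$. This unit satisfies (c). Let $\phi_m$ be its record statistic and $\psi_m=\E\phi_m$, so that $\psi(\alpha^0)=0$.

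The statistics $\phi_m$ and $\tilde\phi_m$ agree a.s.\ unless $\nu\le2\epsilon$ and the age stays below $2\epsilon$ on $(\nu,\tau_0]$. This requires at least $\tau_0/(2\epsilon)-2$ consecutive gaps to end before age $2\epsilon$. On $\{\Lambda(2\epsilon)\le1\}$, each does so with conditional probability at most $1-e^{-\bar\kappa}$. The probability of disagreement is thus at most
\[
\exp\{-(2\epsilon)^{-a}\}+(1-e^{-\bar\kappa})^{\tau_0/(2\epsilon)-2}=o(n^{-1/2}).
\]
Both statistics are bounded and Lipschitz in $\alpha$, with constants free of $\epsilon$. For such a class the expected supremum of the empirical process is bounded by a constant free of $n$ \cite[Example 19.7 and Corollary 19.35]{Vaa98}. Hence $\sup_\Gamma\|\Pn\tilde\phi-\psi\|=O_p(n^{-1/2})$. As in Theorem \ref{theo-cons},
\begin{equation}
\label{small}
\|\psi(\hat\alpha_n)\|=O_p(n^{-1/2}).
\end{equation}

We next bound $\psi$ from below. The event that $\Lambda(2\epsilon)\le1$ and $\lambda(w)\ge w^b$ a.e.\ on $(0,2\epsilon)$ has probability bounded away from zero. Comparison $m$ is opened if the first $m-1$ gaps have lengths in $[\epsilon/(4K),\epsilon/(2K)]$ and the next lasts beyond time $\epsilon$. On the event just described, this has conditional probability at least
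\[
e^{-\bar\kappa}\bigl[e^{-\bar\kappa}\bar\kappa^{-1}\{\epsilon/(4K)\}^{b+1}\bigr]^{m-1},
\]
and then $\bar\kappa^{-1}\ell(\epsilon/2)^b\le x\le\bar\kappa$. The integral in (\ref{record}) is at least $e^{-x}x^3/6$.

If $\alpha_l=\alpha^0_l$ for all $l>m$, then (\ref{record}) applies to $\phi_m$ with $r=\exp(\alpha_m^0-\alpha_m)$. In that case $|\psi_m(\alpha)|\ge\epsilon^{C_1}|\alpha_m-\alpha^0_m|$ for a constant $C_1$. By the Lipschitz property, every $\alpha\in\Gamma$ satisfies
\[
|\psi_m(\alpha)|\ge\epsilon^{C_1}|\alpha_m-\alpha_m^0|-C_2\sum_{l>m}|\alpha_l-\alpha_l^0|.
\]
Backward induction on $m$ gives $\|\alpha-\alpha^0\|\le\epsilon^{-C_3}\|\psi(\alpha)\|$. Combine this with (\ref{small}).
\end{proof}

\subsection{Two Gaps Are Not Enough}

Consider the simplest case of (D1): $\tau$ is a constant, $Z_1=0$, and $Z_j=1$ for $j\ge2$. The first event multiplies the hazard by $\theta=e^\eta$. Take $J=1$. The triple statistics depend only on ranks and on which gaps exceed $\tau/3$. The distribution of $\hat\eta_n$ therefore depends on the law of $\lambda$ only through the law of $\Lambda(\tau/3)$. In particular, Theorem \ref{theo-normal} holds uniformly over all laws of $\lambda$ for which $\Lambda(\tau/3)$ has a given law other than the point mass at zero. Nothing of the kind is possible with two gaps.

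\begin{theo}
\label{theo-two}
In this model, let $\eta\neq\eta'$ be nonzero and of the same sign. There are laws $\pi,\pi'$ on $[0,\infty)$, neither concentrated at zero, with the following property. For every $\epsilon>0$ there are two laws of $\lambda$, under which $\Lambda(\tau/3)$ has laws $\pi$ and $\pi'$, such that the corresponding distributions of the data up to time $S_2\wedge\tau$, under $\eta$ and $\eta'$, are within $\epsilon$ in total variation.

Consequently, for every $n$, the two maximal error probabilities over these classes of any test of $\eta$ against $\eta'$ that uses only two gaps sum to at least one.
\end{theo}

\begin{proof}
For $x>0$ let $U_1,U_2$ be independent exponential variables with rates $x$ and $\theta x$. For $x=0$ let both be infinite. Consider the four cells
\[
\{U_1>1\},\quad\{U_1\le1<U_2\},\quad\{U_1<U_2\le1\},\quad\{U_2<U_1\le1\}.
\]
Their probabilities are fixed affine functions of
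\begin{gather*}
a(x)=1-e^{-x},\qquad b_\theta(x)=(1-e^{-x})(1-e^{-\theta x}),\\
d_\theta(x)=\theta\iint_{0<u<v<x}(e^{-u-\theta v}-e^{-v-\theta u})\,du\,dv.
\end{gather*}
The last function has the sign of $1-\theta$ and is $O(x^3)$ as $x\downarrow0$.

We first match the cell probabilities. Put $P_\theta(x)=(a(x),|d_\theta(x)|)/b_\theta(x)$. As $x\downarrow0$, its first coordinate tends to infinity and its second to zero. Choose $\delta>0$ below the second coordinates of $P_\theta(1)$ and $P_{\theta'}(1)$. For small $x$, the segment from $P_\theta(1)$ to $P_\theta(x)$ meets height $\delta$ at an abscissa that is continuous in $x$ and tends to infinity. The same holds for $\theta'$. Some point $(y,\delta)$ is therefore a convex combination of two values of $P_\theta$, and also of two values of $P_{\theta'}$.

Dividing the weights by the corresponding values of $b_\theta$ and $b_{\theta'}$ gives two finite measures on $(0,\infty)$. Under these, $(a,b_\theta,|d_\theta|)$ and $(a,b_{\theta'},|d_{\theta'}|)$ both integrate to $(y,1,\delta)$. Multiply the measures by the same small constant and put the remaining mass at zero. Since $d_\theta$ and $d_{\theta'}$ have the same sign, the resulting laws $\pi,\pi'$ give equal cell probabilities.

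We next hide everything but the cell. Draw $x$ from $\pi$ or $\pi'$. Independently, let $A$ be uniform on $(0,\tau/6)$ and $\log B$ uniform on $(-2L,-L)$, with $L$ large. Put $\lambda=(x/B)I_{(A,A+B]}$, so that $\Lambda(\tau/3)=x$. The $j$th gap can be represented as $A+BU_j$ if $U_j\le1$, and as never ending otherwise. Two finite gaps always fit in the window.

Fix $(x,U_1,U_2)$. In the first cell no event is seen. In the second the observation is $A+BU_1$, whose law is within $6e^{-L}/\tau$ of that of $A$. In each of the last two cells the observation is equivalent to
\[
\bigl(T_1\wedge T_2,\ \log|T_1-T_2|\bigr)=\bigl(A+B(U_1\wedge U_2),\ \log B+\log|U_1-U_2|\bigr).
\]
Its law is within $6e^{-L}/\tau+\bigl|\log|U_1-U_2|\bigr|/L$ of that of $(A,\log B)$. By bounded convergence, as $L\to\infty$ the law of the data is within $o(1)$ of a law determined by $L$ and the cell probabilities. These probabilities agree under the two hypotheses, which proves the first assertion. For $n$ units the distance is at most $n\epsilon$, and $\epsilon$ is arbitrary.
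\end{proof}

With three gaps, the equation $\Pn\phi^{\rm b}=0$ alone gives an explicit estimator in this example:
\[
\tilde\theta_n=\frac{\Pn O_{312}}{\Pn[\,\Xi I\{G_3>G_1\wedge G_2\}+O_{321}]}.
\]
At $\theta=1$ we have $(\phi^{\rm b})^2=|\Xi|$ and $p_{312}=F^3/6$, where $F=1-\exp\{-\Lambda(\tau/3)\}$. The asymptotic variance is then $36\,\E F^2/(\E F^3)^2$. Precision thus depends on how often a unit has several events in the window, and it will be poor when events are rare.

Theorem \ref{theo-normal} provides tests and confidence regions for the effects of past events and of changing covariates that remain valid however the units differ in their baseline hazards. Proposition \ref{prop-record} gives valid estimating equations also when later covariates respond to past events, although we have proved identification only for (D1)--(D3). We make no claim of efficiency. The semiparametric information bound in this model is unknown, and we do not know whether the logarithmic factor in Theorem \ref{theo-general} can be removed.

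\begin{thebibliography}{99}

\bibitem{All96} P.~D. Allison. Fixed-effects partial likelihood for repeated events. {\em Sociol. Methods Res.}, 25:207--222, 1996.

\bibitem{ABGK} P.~K. Andersen, \O.~Borgan, R.~D. Gill, and N.~Keiding. {\em Statistical Models Based on Counting Processes}. Springer, 1993.

\bibitem{Bon12} S.~Bonhomme. Functional differencing. {\em Econometrica}, 80:1337--1385, 2012.

\bibitem{BDG} S.~Bonhomme, K.~Dano, and B.~S. Graham. Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569, version of September 2026.

\bibitem{Cha85} G.~Chamberlain. Heterogeneity, omitted variable bias, and duration dependence. In {\em Longitudinal Analysis of Labor Market Data}, pages 3--38. Cambridge University Press, 1985.

\bibitem{CWH04} Y.~Q. Chen, M.-C. Wang, and Y.~Huang. Semiparametric regression analysis on longitudinal pattern of recurrent gap times. {\em Biostatistics}, 5:277--290, 2004.

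\bibitem{DL04} M.~A. Dom\'{\i}nguez and I.~N. Lobato. Consistent estimation of models defined by conditional moment restrictions. {\em Econometrica}, 72:1601--1615, 2004.

\bibitem{HB80} J.~J. Heckman and G.~J. Borjas. Does unemployment cause future unemployment? {\em Economica}, 47:247--283, 1980.

\bibitem{HP74} J.~D. Holt and R.~L. Prentice. Survival analyses in twin studies and matched pair experiments. {\em Biometrika}, 61:17--30, 1974.

\bibitem{HL04} J.~L. Horowitz and S.~Lee. Semiparametric estimation of a panel data proportional hazards model with fixed effects. {\em J. Econometrics}, 119:155--198, 2004.

\bibitem{KT07} S.~Khan and E.~Tamer. Partial rank estimation of duration models with general forms of censoring. {\em J. Econometrics}, 136:251--280, 2007.

\bibitem{Kij89} M.~Kijima. Some results for repairable systems with general repair. {\em J. Appl. Probab.}, 26:89--102, 1989.

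\bibitem{Lee08} S.~Lee. Estimating panel data duration models with censored data. {\em Econometric Theory}, 24:1254--1276, 2008.

\bibitem{Mur95} S.~A. Murphy. Asymptotic theory for the frailty model. {\em Ann. Statist.}, 23:182--198, 1995.

\bibitem{Par98} E.~Parner. Asymptotic theory for the correlated gamma-frailty model. {\em Ann. Statist.}, 26:183--214, 1998.

\bibitem{Pena} E.~A. Pe\~na. Asymptotics for a class of dynamic recurrent event models. arXiv:1410.8729, 2014.

\bibitem{PH04} E.~A. Pe\~na and M.~Hollander. Models for recurrent events in reliability and survival analysis. In {\em Mathematical Reliability: An Expository Perspective}, pages 105--123. Kluwer, 2004.

\bibitem{PSG07} E.~A. Pe\~na, E.~H. Slate, and J.~R. Gonz\'alez. Semiparametric inference for a general class of models for recurrent events. {\em J. Statist. Plann. Inference}, 137:1727--1747, 2007.

\bibitem{RT99} G.~Ridder and \.I.~Tunal{\i}. Stratified partial likelihood estimation. {\em J. Econometrics}, 92:193--232, 1999.

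\bibitem{Vaa98} A.~W. van der Vaart. {\em Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{WC00} M.-C. Wang and Y.~Q. Chen. Nonparametric and semiparametric trend analysis for stratified recurrence times. {\em Biometrics}, 56:789--794, 2000.

\bibitem{Woo97} J.~M. Wooldridge. Multiplicative panel data models without the strict exogeneity assumption. {\em Econometric Theory}, 13:667--678, 1997.

\bibitem{ZL07} D.~Zeng and D.~Y. Lin. Maximum likelihood estimation in semiparametric regression models with censored data. {\em J. R. Stat. Soc. Ser. B}, 69:507--564, 2007.

\end{thebibliography}

\end{document}
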